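# Decentralized Multi-Level Compositional Optimization: The Optimal Complexity for Every Number of Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced algorithms find an $\epsilon$-stationary point of an average of $N$ multi-level compositions with $O(\epsilon^{-3})$ oracle calls per device. Unlike its single-level counterpart, this guarantee does not improve as devices are added. We show that, for up to $1/\epsilon$ devices, no algorithm can improve it by more than logarithmic factors. For every fixed number of levels $K\ge2$, the optimal dimension-free total number of calls is
$$\tilde\Theta\big(\min\{N\epsilon^{-3},\ \epsilon^{-4}\}\big).$$
The lower bound covers all randomized algorithms. It allows free communication and arbitrary reuse of samples, and it holds with bounded noise and devices that differ by only $\tilde O(\epsilon)$. It also settles, up to logarithms, the complexity of smooth nonconvex finite-sum coupled compositional optimization and conditional stochastic optimization. The proof constructs a smooth objective that detects which devices an algorithm has relied on and then stops them from being useful.

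## 1 Introduction

Consider $N$ devices that jointly solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{n=1}^NF_n(x),\qquad F_n=f_n^{(K)}\circ\cdots\circ f_n^{(1)},\tag{1}$$
where device $n$ can sample the levels $f_n^{(k)}(\cdot)=\mathbb E[f_n^{(k)}(\cdot;\xi)]$. Multi-step meta-learning is a standard example. Gao (2024) proved that decentralized algorithms reach $\|\nabla F\|\le\epsilon$ in $O(\epsilon^{-4})$ iterations with momentum and in $O(\epsilon^{-3})$ iterations with variance reduction, for every fixed $K$. Each iteration uses a constant number of samples on every device.

That analysis leaves open whether more devices help. Its experiments run faster on eight devices than on four, but its rates do not decrease with $N$. For $K=1$, variance reduction and linear speedup can be combined, giving $O(N^{-1}\epsilon^{-3})$ samples per device (Xin et al., 2021). To our knowledge, the best published lower bound for (1) is the $\Omega(\epsilon^{-3})$ total inherited from that case (Arjevani et al., 2023). This leaves a factor of $N$ undecided.

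We resolve this gap. 1) We prove that every algorithm needs $\tilde\Omega(\min\{N\epsilon^{-3},\epsilon^{-4}\})$ calls in total as soon as $K\ge2$. This is our main result. 2) We show that two known estimation techniques match the bound at every fixed depth. 3) We show that speedup is lost once the devices differ by $\tilde\Theta(\epsilon)$, and that variance reduction cannot beat $\epsilon^{-4}$ in conditional stochastic optimization. The resulting picture is:

| Setting | Total calls | Average per device |
|---|---|---|
| $K=1$ (known) | $\Theta(\epsilon^{-3})$ | $\Theta(N^{-1}\epsilon^{-3})$ |
| $K\ge2$, $N\le1/\epsilon$ | $\tilde\Theta(N\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-3})$ |
| $K\ge2$, $N\ge1/\epsilon$ | $\tilde\Theta(\epsilon^{-4})$ | $\tilde\Theta(N^{-1}\epsilon^{-4})$ |

## 2 Related Work

### 2.1 Multi-Level and Decentralized Compositional Optimization

The first multi-level rates had exponents that grow with $K$ (Yang et al., 2019). Level-independent rates followed: $\epsilon^{-4}$ (Balasubramanian et al., 2022; Jiang et al., 2026), and $\epsilon^{-3}$ under mean-square smoothness (Zhang and Xiao, 2021; Jiang et al., 2022b). Decentralized methods were given by Gao and Huang (2021) for two levels and by Gao (2024) for any number. Gao (2023) obtains linear speedup for compositional minimax problems by communicating inner function estimates. In (1), each device needs its own inner values, so these cannot be pooled.

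### 2.2 Coupled and Conditional Stochastic Optimization

With $K=2$, problem (1) is finite-sum coupled compositional optimization (Wang and Yang, 2022), for which Jiang et al. (2022a) obtain $O(N\epsilon^{-3})$. Replacing the average by an expectation gives conditional stochastic optimization, where multilevel Monte Carlo achieves $\tilde O(\epsilon^{-4})$ (Hu et al., 2021). He and Kasiviswanathan (2023) obtain faster rates with more derivatives. The lower bounds of Hu et al. (2020) concern an oracle that returns biased gradients, rather than direct access to the levels.

### 2.3 Lower Bound Techniques

Hiding random directions behind flat regions is standard (Woodworth and Srebro, 2016; Carmon et al., 2020). Identifying a member of a sample by its excess correlation with an estimate is the tracing argument of Dwork et al. (2015). Removing identified members round after round is the idea of interactive fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Our embedding uses Fourier features (Rahimi and Recht, 2007) at geometric scales, in the spirit of Assouad (1983). Our contribution is to carry out tracing inside one fixed smooth function that has no spurious stationary points.

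## 3 Algorithms and Hard Instances

**Assumption 1.** The communication graph is connected.

An *oracle call* specifies a device, a level, a point and a sample. The sample may be fresh or may have been used before at that device and level. The call returns the sampled value and Jacobian. Our lower bound applies even to a central algorithm that sees all answers. Our upper bounds use $O(\epsilon^{-2})$ network-wide averages, which can be computed exactly along a spanning tree.

### 3.1 Two Estimators for Normalized Gradient Descent

We write $\nabla f$ for the transposed Jacobian. For $u=(u^{(0)},\dots,u^{(K-1)})$, let
$$h_n(u;\xi)=\nabla f_n^{(1)}(u^{(0)};\xi^{(1)})\cdots\nabla f_n^{(K)}(u^{(K-1)};\xi^{(K)}),$$
with independent samples. The *plug-in estimator* $\mathsf G_{n,b}(x)$ sets $u^{(0)}=x$ and computes each $u^{(k)}$ by averaging $b$ fresh values of level $k$ at $u^{(k-1)}$. It then averages $b$ fresh copies of $h_n(u;\xi)$.

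Both algorithms take $\lceil\alpha^{-2}\rceil$ steps $x_{t+1}=x_t-\alpha m_t/\|m_t\|$, with $0/0=0$. They output a uniformly random iterate and differ only in $m_t$.

**Algorithm 1 (track every device).** Let $b=\lceil1/\alpha\rceil$. Once every $b$ steps, device $n$ resets $m_{n,t}=\mathsf G_{n,b^2}(x_t)$ and stores the inner estimates. At the other steps it sets $u_{n,t}^{(0)}=x_t$ and
$$u_{n,t}^{(k)}=u_{n,t-1}^{(k)}+\operatorname{avg}\big[f_n^{(k)}(u_{n,t}^{(k-1)};\xi)-f_n^{(k)}(u_{n,t-1}^{(k-1)};\xi)\big],$$
$$m_{n,t}=m_{n,t-1}+\operatorname{avg}\big[h_n(u_{n,t};\xi)-h_n(u_{n,t-1};\xi)\big].$$
Each average uses $b$ fresh samples, and $m_t=\frac1N\sum_nm_{n,t}$. This is the SPIDER recursion (Fang et al., 2018), applied to the inner values and the Jacobian product as in Gao (2024).

**Algorithm 2 (sample devices afresh).** Let $J=\lceil\log_2\alpha^{-2}\rceil$. Draw $n$ uniformly, and draw $j\ge1$ with probability $2^{-j}$. Let $m_t$ be the average of $\lceil J\alpha^{-2}\rceil$ independent copies of
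$$Y=\mathsf G_{n,1}(x_t)+\mathbf 1\{j\le J\}\,2^j\big(\mathsf G_{n,2^j}(x_t)-\mathsf G_{n,2^{j-1}}(x_t)\big).$$
This is randomized multilevel Monte Carlo (Blanchet and Glynn, 2015; Hu et al., 2021).

### 3.2 An Instance That Uses Up Devices

**Challenges.** Learning one device's inner value to accuracy $\epsilon$ costs about $\epsilon^{-2}$ samples, and the estimate stays valid over a distance of order one. It is therefore tempting to track a few random devices accurately and let them stand in for the rest. A lower bound must defeat every such strategy, so the objective has to react to the devices that the algorithm chose.

Ignoring logarithms, our instance has $1/\epsilon$ phases. In each phase, a device's inner mean contains a hidden *key* that takes $\epsilon^{-2}$ samples to learn. With this key, the outer function reveals a hint $a_m=e+w_m$, where $e$ is shared and $w_m$ is private noise. An algorithm that combines several hints produces a point closer to one of those hints than to any unseen one. The objective detects this and turns on a *switch* for that device. It then moves to independent hints, to which that device no longer contributes. A phase ends only after $\Omega(\min\{N,1/\epsilon\})$ keys have been learned.

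**Novelty.** With $M$ hints, the difference in distance can be as small as $1/M$, which is too small for a smooth function to detect directly. We place the point on a surface whose resolution doubles with each unit of a *clock* variable. After $O(\log M)$ units, the difference is easy to detect. Every approximate stationary point of this construction triggers a detector, and the detectors reveal nothing about unseen hints.

## 4 Complexity Analysis

We use the assumptions of Gao (2024), with sample smoothness in mean square and all constants normalized to one. Matrix norms are operator norms. The conditions hold for all devices, levels and points.

**Assumption 2.** $\mathbb E\|\nabla f_n^{(k)}(y;\xi)-\nabla f_n^{(k)}(y';\xi)\|^2\le\|y-y'\|^2$, and $F(0)-\inf F\le1$.

**Assumption 3.** $\mathbb E\|\nabla f_n^{(k)}(y;\xi)\|^2\le1$.

**Assumption 4.** Values and Jacobians are unbiased, and $\mathbb E\|f_n^{(k)}(y;\xi)-f_n^{(k)}(y)\|^2\le1$.

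Assumption 3 also bounds the variance of the Jacobians. Write $\bar N=\min\{N,1/\epsilon\}$.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $K\ge2$, $N\ge1$ and $\epsilon\le\epsilon_0$, and let $Q'$ be any integer. For suitable finite dimensions, every randomized algorithm that makes at most $Q'$ calls in all, and at most*
$$\frac{c\,\min\{N\epsilon^{-3},\epsilon^{-4}\}}{\log^4(2\bar N)}$$
*calls to first levels, fails on some instance satisfying Assumptions 2–4: its output has $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $0.9$. Moreover, in this instance:*

1. *levels $2,\dots,K$ are deterministic and identical on all devices;*
2. *the bounds in Assumptions 2–4 hold for every realization of the sample;*
3. *the first levels $f_n^{(1)}$ of any two devices differ by at most $C\epsilon\log(2\bar N)$, in both value and Jacobian.*

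**Corollary 1.** *Suppose each sampled first level is an affine map that is revealed in full and may be reused at no cost. Then $\Omega(\min\{N\epsilon^{-2},\epsilon^{-4}\}/\log^4(1/\epsilon))$ distinct samples are still necessary.*

**Remark 1.** Taking $N\ge\epsilon^{-2}$ gives an $\tilde\Omega(\epsilon^{-4})$ sample lower bound for conditional stochastic optimization, even when the algorithm may choose and revisit the conditioning variable.

**Theorem 2.** *Under Assumptions 1–4 and for fixed $K$, Algorithms 1 and 2 with $\alpha=\Theta(\epsilon)$ output an $\epsilon$-stationary point with probability at least $2/3$. They use $O(N\epsilon^{-3})$ and $O(\epsilon^{-4}\log^2(1/\epsilon))$ calls, respectively.*

**Corollary 2.** *For every fixed $K\ge2$, the dimension-free oracle complexity of (1) is $\tilde\Theta(\min\{N\epsilon^{-3},\epsilon^{-4}\})$.*

**Remark 2.** On networks with constant spectral gap, the $O(\epsilon^{-3})$ per-device bound of Gao (2024) is therefore optimal up to logarithms for all $N\le1/\epsilon$. The optimal order changes between one level and two, and never changes again.

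**Remark 3.** The heterogeneity in Theorem 1 is minimal up to its logarithm. Suppose all levels differ across devices by at most $\zeta$, in value and Jacobian. The composition of the device-averaged levels is then within $O_K(\zeta)$ of $F$, in value and gradient. If $\zeta$ is a small multiple of $\epsilon$, Algorithm 1 solves this single composition with $O(\epsilon^{-3})$ calls to random devices, which is linear speedup.

**Discussions.** The hard instances have very large input and inner dimensions, and we have not tried to reduce them. The outer level is accessed through an exact oracle, arbitrarily often, but is not given in closed form. Theorem 1 therefore does not rule out faster rates with small inner dimension, a known outer function, or Lipschitz higher derivatives.

## 5 Conclusion

We determined, up to logarithms, the total oracle complexity of decentralized multi-level compositional optimization for every number of devices and every fixed depth. The better of two strategies is always near-optimal: track every device, or sample devices afresh at every step. The exact logarithmic factors and the smallest dimension in which the lower bound holds remain open.

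## A Appendix

### A.1 Terminologies

Fix integers $R\ge10$, $1\le M\le N$ and $T\ge1$ with $T(R+M)\le2R^2$. They are the scale, the number of device types and the number of phases. Set
$$M_0=\lceil M/64\rceil,\qquad L=10+\lceil3\log_2M\rceil.$$
A dimension parameter $D$ is chosen last. In Section A.2, $c$ and $C$ denote positive absolute constants, and $\partial$ denotes differentiation.

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, $\psi'>0$ on $(0,1)$ and $\psi(1/2)=1/2$.

A map is *$a$-regular* on a set if its norm, the norm of its derivative and the local Lipschitz constant of its derivative are at most $a$ there. A finite sum of $a$-regular functions with disjoint closed supports is $a$-regular. We also use the fact that the squared distance to a closed convex set has a $2$-Lipschitz gradient.

### A.2 Proof of Theorem 1

#### A.2.1 A surface with increasing resolution

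For $z\in\mathbb R^D$, define
$$\Phi(z)=2^{-D/2}\big(\cos\langle w,z\rangle,\ \sin\langle w,z\rangle\big)_{w\in\{\pm1\}^D}.$$
Then $\|\Phi\|=1$ and $\partial\Phi^\top\partial\Phi=I$. For uniform $w$ and unit $h$, we have $\mathbb E\langle w,h\rangle^4\le3$ and $\mathbb E\langle w,h\rangle^6\le15$. Hölder's inequality then gives $\|\partial^2\Phi\|\le\sqrt3$ and $\|\partial^3\Phi\|\le\sqrt{15}$. By Taylor's theorem,
$$\|\Phi(z)-\Phi(z')\|\ge\tfrac12\|z-z'\|\quad\text{whenever }\|z-z'\|\le\tfrac12.\tag{2}$$

For a clock value $\tau\in\mathbb R$, let $c_l(\tau)=\psi(\tau-l+1)$ and
$$\Gamma_\tau(z)=\big(z,\ c_1(\tau)\Phi(2z),\dots,c_L(\tau)\Phi(2^Lz)\big),\qquad\lambda(\tau)^2=1+\sum_{l=1}^Lc_l(\tau)^24^l.$$
Thus $\partial_z\Gamma^\top\partial_z\Gamma=\lambda^2I$. Write $y=(y_0,y')$ for a point of the target space, with $y_0\in\mathbb R^D$. Define
$$\rho(\tau,y)=\min_z\|y-\Gamma_\tau(z)\|^2.$$

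**Lemma 1.** *There is an absolute $\eta\in(0,1/16)$ such that the minimizer $\hat z(\tau,y)$ is unique and smooth on the open set $\mathcal T=\{\rho<\eta^2\}$. On this set:*

*(a) $\|\partial\hat z\|+\|\partial^2\hat z\|\le C/\lambda$, and $\rho$ is $C$-regular.*

*(b) $\|\nabla_y\rho\|=2\sqrt\rho$ and $|\partial_\tau\rho|\le C\|\nabla_y\rho\|$.*

*(c) For every $g$, the vector $(\partial_y\hat z)^\top g$ is orthogonal to $\nabla_y\rho$ and has norm at least $\|g\|/(2\lambda)$.*

*Proof.* Let $j$ be the largest index with $c_j(\tau)=1$, or $j=0$ if there is none. Then $c_l=0$ for $l\ge j+2$, and only $c_{j+1}$ can have nonzero derivatives. Hence $2^j\le\lambda\le3\cdot2^j$, and
$$|\lambda'|+|\lambda''|\le C\lambda,\qquad\|\partial_\tau^{\,i}\partial_z^{\,i'}\Gamma\|\le C\lambda^{i'}\quad(1\le i+i'\le3).\tag{3}$$

Suppose $a=\|\Gamma_\tau(z)-\Gamma_\tau(z')\|\le1/8$. We claim that $2^l\|z-z'\|\le2a$ for all $l\le j$. The first block gives this for $l=0$. If it holds for $l-1$, then $2^l\|z-z'\|\le4a\le1/2$, and (2) applied to block $l$ gives it for $l$. Therefore $\lambda\|z-z'\|\le6a$.

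It follows that any two minimizers at a point of $\mathcal T$ are within $12\eta/\lambda$ of each other. Along the segment joining them, $\|y-\Gamma_\tau\|\le13\eta$. The Hessian of $\frac12\|y-\Gamma_\tau(z)\|^2$ is
$$\mathcal H=\lambda^2I-\langle y-\Gamma_\tau,\partial_z^2\Gamma_\tau\rangle.$$
For small $\eta$, its eigenvalues on this segment lie in $[\lambda^2/2,2\lambda^2]$ by (3). So the minimizer is unique, hence continuous, and it is smooth by the implicit function theorem.

Rescale $z$ by the value of $\lambda$ at the point under consideration. In the rescaled variable, the first-order optimality equation has first and second derivatives bounded by $C$, and its $z$-derivative has inverse bounded by $2$. Differentiating it twice gives the bounds on $\hat z$.

Let $r=y-\Gamma_\tau(\hat z)$, so that $\|\partial r\|\le C$. Then $\nabla_y\rho=2r$ and $\partial_\tau\rho=-2\langle r,\partial_\tau\Gamma\rangle$, which gives (b) and the rest of (a). Finally, $(\partial_y\hat z)^\top g=\partial_z\Gamma\,\mathcal H^{-1}g$ and $\partial_z\Gamma^\top r=0$, which gives (c). ∎

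#### A.2.2 Hints and detectors

A *test* consists of a nonempty set $I\subseteq[M]$ and vectors $e$ and $(a_m)_{m\in I}$ in $\mathbb R^D$. It is *admissible* if
$$\|e\|\le2,\qquad\|a_m\|\le2,\qquad\|a_m-e\|^2\le5/4\quad\text{for all }m\in I.$$
A bar over a quantity indexed by $m$ denotes its average over $I$.

Let $\varphi=\psi(4\rho/\eta^2-1)$. On $\mathcal T$, define
$$d_m=\|\hat z-a_m\|^2,\qquad q_m=\frac{\lambda(\tau)(d_m-3/2)}{100},\qquad\omega_m=2\psi(q_m)-1.$$
Every expression containing the factor $1-\varphi$ is extended by zero outside $\mathcal T$.

Let $\mu(\tau)=1+\int_{-\infty}^\tau\psi(r+2)\psi(L+2-r)\,dr$. Then $1\le\mu\le L+5$ and $0\le\mu'\le1$, with $\mu'=1$ on $[-1,L+1]$. Let $w(\tau)$ be the convex function that vanishes on $[0,L]$ and has $|w'(\tau)|=3\min\{1,\operatorname{dist}(\tau,[0,L])\}$.

For a small absolute constant $\nu>0$, define the *hint terms* and the *background term*
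$$V_m=\mu\,(1-\varphi)\,\omega_m,\qquad U=2\mu\varphi+w(\tau)+\nu\sqrt{1+\|y\|^2}.$$
The function $U$ does not depend on the test. Put
$$G=U+\bar V=\mu\,\Omega+w+\nu\sqrt{1+\|y\|^2},\qquad\Omega=(1-\varphi)\bar\omega+2\varphi\in[-1,2].$$

The detector $\pi_0$ measures disagreement among the hints, and the detectors $\pi_m$ identify the nearest hints:
$$\pi_0=(1-\varphi)\,\psi(4\operatorname{Var}-1),\qquad\operatorname{Var}=\overline{\omega^2}-\bar\omega^2,$$
$$\pi_m=(1-\varphi)\,\psi(\tau-L+1)\,\frac{p_m}{\sqrt{1+\|p\|^2}},\qquad p_m=\psi(14-8d_m)\prod_{m'\in I}\psi\big(1+10M(d_{m'}-d_m)\big).$$
Write $\pi=(\pi_m)_{m\in I\cup\{0\}}$. All its entries are nonnegative.

**Lemma 2.** *For an admissible test, $V_m$ is $CL$-regular and $\pi$ is $C$-regular.*

*Proof.* Where $q_m\in[0,1]$, we have $\|\hat z\|\le13$, so Lemma 1 gives $\|\partial d_m\|+\|\partial^2d_m\|\le C/\lambda$. By (3), $\|\partial q_m\|+\|\partial^2q_m\|\le C$ there. Elsewhere $\omega_m$ is locally constant. This proves the claims for $V_m$ and $\pi_0$.

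Now view $p_m$ as a function of $\hat z$. It is supported in $\|\hat z\|\le4$, and it is a product of at most $M+1$ factors in $[0,1]$ whose first two derivatives are $O(M)$ and $O(M^2)$. The first two derivatives of $p/\sqrt{1+\|p\|^2}$ are therefore $O(M^{5/2})$ and $O(M^5)$. Only $\tau\ge L-1$ matters, and there $\lambda\ge M^3$. Lemma 1(a) and the chain rule finish the proof. ∎

**Lemma 3.** *There are absolute constants $\nu,\gamma>0$ such that, for every admissible test, $\|\nabla G(\tau,y)\|\le\gamma$ implies $\|\pi(\tau,y)\|\ge1/2$.*

*Proof.* We first compare the derivatives of $\Omega$. On $\mathcal T$, let $\vartheta=\overline{\psi'(q)}$. If $\psi'(q_m)>0$, then $d_m>3/2$, so $\hat z\ne e$ and
$$2\langle\hat z-a_m,\hat z-e\rangle=d_m+\|\hat z-e\|^2-\|a_m-e\|^2\ge\tfrac14+\|\hat z-e\|^2\ge\|\hat z-e\|.\tag{4}$$
Thus the gradient of $\bar\omega$ with respect to $\hat z$ has norm at least $\lambda\vartheta/50$. By Lemma 1(c), $\|\nabla_y\bar\omega\|\ge\vartheta/100$, and the two terms of
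$$\nabla_y\Omega=(2-\bar\omega)\nabla_y\varphi+(1-\varphi)\nabla_y\bar\omega$$
are orthogonal. Also $|\partial_\tau\bar\omega|\le C\vartheta$ and $|\partial_\tau\varphi|\le C\|\nabla_y\varphi\|$. Hence
$$\|\nabla_y\varphi\|+(1-\varphi)\vartheta+|\partial_\tau\Omega|\le C\|\nabla_y\Omega\|.\tag{5}$$
Outside $\mathcal T$, all terms of (5) vanish.

Set $\gamma=\nu\eta/20$ and suppose $\|\nabla G\|\le\gamma$. The $y$-derivative gives $\mu\|\nabla_y\Omega\|\le2\nu$. The $\tau$-derivative and (5) then give $|\mu'\Omega+w'|\le C\nu$. For a sufficiently small absolute $\nu$, we obtain three facts.

- We have $\tau\in(-1,L+1)$, because otherwise $|w'|=3$ while $|\mu'\Omega|\le2$. So $|\Omega+w'(\tau)|<1/2$.
- Either $\varphi\le0.01$ or $\varphi\ge0.99$, because otherwise $\|\nabla_y\varphi\|\ge c$.
- If $\varphi\le0.01$, then $\vartheta\le C\nu$. Since $1-\omega_m^2\le0.05+C\psi'(q_m)$, this gives $\overline{\omega^2}\ge0.9$.

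*Case $|\Omega|<1/2$.* Then $\varphi\le0.01$ and $|\bar\omega|\le0.53$. So $\operatorname{Var}\ge1/2$ and $\pi_0\ge0.99$.

*Case $\Omega\le-1/2$.* Then $w'>0$, so $\tau>L$. Also $\varphi\le0.01$, and some $q_m<1$. Hence $\min_md_m<3/2+100\cdot2^{-L}<13/8$. A minimizing index has $p_m=1$, so $\|\pi\|\ge0.99/\sqrt2$.

*Case $\Omega\ge1/2$.* We show that this case cannot occur. Here $w'<0$, so $\tau<0$. Consequently $\lambda=1$, $\hat z=y_0$ and $\rho=\|y'\|^2$.

If $\|y\|\ge4$, move along $v=(y_0-e,y')$. By (4), the derivative of $\Omega$ along $v$ is nonnegative. Since $\langle y,v\rangle\ge\|y\|^2/2$ and $\|v\|\le3\|y\|/2$, the last term of $G$ gives $\|\nabla G\|\ge\nu/4>\gamma$.

If $\|y\|<4$, then every $q_m<1/2$, so every $\omega_m<0$. Thus $\varphi>0$ and $\|y'\|\ge\eta/2$. The derivative of $\Omega$ along $(0,y')$ is nonnegative, so $\|\nabla G\|\ge\nu\|y'\|/\sqrt{17}>\gamma$. ∎

The next lemma shows that the detectors do not expose unseen hints. Let $\theta=c\,2^{-L}$ for a sufficiently small absolute $c$.

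**Lemma 4.** *Take an admissible test with $|\|a_m\|^2-2|\le\theta$ for all $m$. Let $S'\subset I$ have $|S'|\le|I|/64$, and fix $(\tau,y)$. If $(\tau,y)\in\mathcal T$ and $\|\hat z\|\le13$, assume that*
$$|\langle a_m,\hat z\rangle-b^\circ|\le\theta\quad\text{for all }m\in I\setminus S',\qquad\text{where }\ b^\circ=\frac1{|S'|+1}\sum_{m\in S'}\langle a_m,\hat z\rangle.\tag{6}$$
*Then, near $(\tau,y)$, we have $\pi_0=0$ and $\pi_m=0$ for $m\in I\setminus S'$. The remaining $\pi_m$ are given by their defining formulas with $I$ replaced by $S'$.*

*Proof.* Outside $\mathcal T$, everything vanishes locally. If $\|\hat z\|>13$, then locally all $\omega_m=1$ and all $p_m=0$. So assume (6).

For $m\notin S'$, the numbers $d_m$ are within $3\theta$ of a common value. The corresponding $\omega_m$ are therefore within $C2^L\theta$ of a common value. Hence $\operatorname{Var}\le4/64+(C2^L\theta)^2<1/4$, and $\pi_0=0$ locally.

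If all $d_m>7/4$, then $p=0$ locally under both formulas. Otherwise some $m\in I$ has
$$\langle a_m,\hat z\rangle=\tfrac12\big(\|\hat z\|^2+\|a_m\|^2-d_m\big)\ge\tfrac18-\tfrac\theta2.$$
By (6), $S'$ is then nonempty and $b^*=\max_{m\in S'}\langle a_m,\hat z\rangle\ge1/10$. Let $m^*$ attain this maximum. Since $|S'|+1\le M$, we have $b^*-b^\circ\ge1/(10M)$. Therefore
$$d_m-d_{m^*}\ge\frac1{5M}-4\theta>\frac1{10M}\qquad(m\in I\setminus S').$$
The strict gap persists in a neighborhood, where we now work.

For $m\notin S'$, the factor of $p_m$ indexed by $m^*$ vanishes. For $m\in S'$, every factor indexed by $m'\notin S'$ equals one unless $d_m>d_{m'}$. In that event the factor indexed by $m^*$ vanishes, so both formulas give $p_m=0$. ∎

#### A.2.3 The instance

**Random data.** Let $\mathcal J=[T]\times\{0,1,\dots,M\}$. Draw the following independently.

- For each $j\in\mathcal J$, a uniform unit vector $v_j\in\mathbb R^D$.
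- For each $i\in[T]$ and $m\in[M]$, a uniform key $\kappa_{i,m}\in\{\pm D^{-1/2}\}^D$.
- For each $i\in[T]$ and $B\subset[M]$ with $|B|<M_0$, a test on $I=[M]\setminus B$. It has $a^{i,B}_m=e^{i,B}+w^{i,B}_m$, where $e^{i,B}$ and the $w^{i,B}_m$ are independent centered Gaussians with covariance $D^{-1}$ times the identity.

Let $\mathcal G$ be the event that all tests are admissible, all hints satisfy $|\|a_m^{i,B}\|^2-2|\le\theta$, and all keys are at pairwise distance greater than one. Then $\Pr(\mathcal G)\to1$ as $D\to\infty$.

**Switches.** The variable is $(x,\tau,y)$, where $x=(x_j)_{j\in\mathcal J}$ and $x_j\in\mathbb R^D$. For a radius $A\ge R$, chosen below independently of $D$, put
$$s_j=\psi(3-\|x_j\|/A)\,\langle v_j,x_j\rangle.$$
Its first two derivatives are $O(1)$ and $O(1/A)$.

Let $\delta=1/(M+1)$, $\ell_{i,0}=R$, and $\ell_{i,m}=3$ for $m\ge1$. Define
$$\Lambda(s)=-\sum_{j\in\mathcal J}\int_0^{s_j}\min\big\{1,\operatorname{dist}\big(r,[-\delta,\delta]\cup[\ell_j,\infty)\big)\big\}\,dr.$$
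This function is nonincreasing in every coordinate. It is flat in $s_j$ when the switch is *off*, meaning $|s_j|\le\delta$, or *on*, meaning $s_j\ge\ell_j$.

A *state* is a set $\sigma\subseteq\mathcal J$. Let $Z_\sigma$ be the convex set on which the switches in $\sigma$ are on and all others are off. Put
$$\chi_\sigma=\psi\big(2-2\operatorname{dist}^2(s,Z_\sigma)\big).$$
The sets $Z_\sigma$ are at mutual distance at least $5/2$, so the $\chi_\sigma$ have disjoint closed supports.

The *phase* of $\sigma$ is the least $i$ with $(i,0)\notin\sigma$. States without such an $i$ are *terminal*. For a state of phase $i$, let $B(\sigma)=\{m\in[M]:(i,m)\in\sigma\}$.

Let $E_i$ be the convex set on which the switches $(i',0)$ with $i'<i$ are on and the switch $(i,0)$ is off. Put
$$\beta_i=\psi\big(2-32\operatorname{dist}^2(s,E_i)/R^2\big).$$
These functions also have disjoint closed supports. Moreover, $\beta_i=1$ on the support of $\chi_\sigma$ whenever $\sigma$ has phase $i$.

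**Outer function.** For a state $\sigma$ of phase $i$, write $B=B(\sigma)$ and $I=[M]\setminus B$. Let $\nu'\in(0,1]$ be a small absolute constant.

If $|B|\ge M_0$, put $P_\sigma=-\nu's_{i,0}$. Otherwise use the test indexed by $(i,B)$, and for $\kappa\in\mathbb R^D$ put
$$P_\sigma=\frac{N}{\lfloor N/M\rfloor\,|I|}\sum_{m\in I}\psi\big(2-8\|\kappa-\kappa_{i,m}\|^2\big)\,V_m-\nu'\sum_{m\in I\cup\{0\}}\pi_m\,s_{i,m}.$$

The leading coefficient is at most $3$. On $\mathcal G$, the key gates in the first sum have disjoint supports. On the support of $\chi_\sigma$, the switches appearing in $P_\sigma$ have joint norm at most $1+\delta\sqrt{M+1}\le2$. By Lemma 2,
$$\mathcal P=\sum_{\sigma\text{ nonterminal}}\chi_\sigma P_\sigma$$
is therefore $C_1L$-regular in $(s,\tau,y,\kappa)$, for an absolute $C_1\ge1$. Set $H=4C_1L$ and
$$\bar f(x,\tau,y,\kappa)=H\Lambda(s)+U(\tau,y)+\mathcal P+W(x),\qquad W=C_2L\sum_j\int_0^{\|x_j\|}\min\{1,(r/A-1)_+\}\,dr.$$
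The first three terms have gradient $O(L)$ in each block $x_j$. We choose the absolute constant $C_2$ so that $W$ exceeds this bound by at least one when $\|x_j\|\ge2A$.

**Levels.** Assign each type $m\in[M]$ to $\lfloor N/M\rfloor$ devices. At a device of type $m$, a sample is $\xi=(\xi_i)_{i\le T}$ with $\xi_i\in\{\pm D^{-1/2}\}^D$. All coordinates are independent, and $\mathbb E\xi_i=\kappa_{i,m}/R$. At leftover devices, $\xi=0$.

With $X=(x,\tau,y)/R$, define
$$f_n^{(1)}(X;\xi)=\Big(X,\ \sum_i\beta_i\,\xi_i\Big),\qquad f^{(2)}(X,\mathcal K)=\frac{\bar f(RX,R\mathcal K)}{LR^2}.$$

In a state of phase $i$, the mean of the first level opens exactly the gate of that device's type. It opens no gate at a leftover device. Thus $F(X)=\bar F(RX)/(LR^2)$, where
$$\bar F=H\Lambda+U+W+\sum_{\sigma\text{ nonterminal}}\chi_\sigma\bar P_\sigma,\qquad\bar P_\sigma=\begin{cases}-\nu's_{i,0},&|B|\ge M_0,\\[2pt]\bar V-\nu'\sum_{m\in I\cup\{0\}}\pi_ms_{i,m},&|B|<M_0.\end{cases}$$
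We take $C_1$ large enough that the last sum in $\bar F$ is also $C_1L$-regular.

**Lemma 5.** *On $\mathcal G$, Assumptions 2–4 hold for every sample, with an absolute constant in place of one. The mean first levels of different devices differ by $O(1/R)$ in value and Jacobian.*

*Proof.* As a function of $X$, each $\beta_i$ is $C$-regular, because $A\ge R$. Their supports are disjoint, $\|\xi_i\|\le1$ and $\|\mathbb E\xi_i\|\le1/R$. This gives all the claims about the first level.

Since $|\mathcal J|\le2R^2$, we have $\|\nabla\bar f\|\le CLR$. The gradient of $\bar f$ is $CL$-Lipschitz. Here we use that each $s_j$ depends on its own block and that the partial derivatives of $\bar f$ in the $s_j$ are $O(L)$. So $f^{(2)}$ is $C$-Lipschitz and $C$-smooth.

Finally, $U,W\ge0$ and $\Lambda\ge-\sum_j\ell_j\ge-6R^2$. Hence $\bar F(0)-\inf\bar F\le CLR^2$. ∎

**Lemma 6.** *For a suitable $A$, on $\mathcal G$, every point with $|s_{T,0}|\le\delta$ satisfies $\|\nabla F\|\ge c/(LR)$.*

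*Proof.* We must show that $\|\nabla\bar F\|\ge c$. This holds by the choice of $C_2$ if some $\|x_j\|\ge2A$. So assume that $s_j=\langle v_j,x_j\rangle$ locally for every $j$.

We find a unit direction $(\dot s,\dot\tau,\dot y)$ along which $\bar F-W$ has derivative at most $-c$. It will have $\dot s\ge0$, with $\dot s$ supported on $\{j:s_j<\ell_j\}$.

Suppose first that $\operatorname{dist}^2(s,Z_\sigma)\ge1/2$ for every $\sigma$. Then $\|\nabla\Lambda\|^2\ge1/2$. The direction $-\nabla\Lambda/\|\nabla\Lambda\|$ gives a derivative of at most $-H/\sqrt2+C_1L\le-1$.

Otherwise $\chi_\sigma=1$ locally for some $\sigma$. This state is nonterminal because $|s_{T,0}|\le\delta$, and every switch outside $\sigma$ has $s_j<\ell_j$. Let $i$ be its phase.

- If $|B(\sigma)|\ge M_0$, increasing $s_{i,0}$ gives a derivative of at most $-\nu'$.
- If $|B(\sigma)|<M_0$ and $\|\nabla G\|>\gamma$, move $(\tau,y)$ along $-\nabla G$. The derivative is at most $-\gamma+C\nu'$, which is at most $-\gamma/2$ for small $\nu'$.
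- In the remaining case, Lemma 3 gives $\|\pi\|\ge1/2$. Increasing $(s_{i,m})_m$ along $\pi/\|\pi\|$ gives a derivative of at most $-\nu'/2$.

Realize this direction by $\dot x_j=\dot s_jv_j$. The derivative of $W$ along it is at most
$$C_2L\sum_j\dot s_j\,\ell_j/A\le CLR^2/A.$$
Taking $A$ to be a sufficiently large multiple of $LR^2$ completes the proof. ∎

#### A.2.4 What an algorithm can learn

**Lemma 7.** *Fix $Q'$ and let $D$ be sufficiently large. Consider any algorithm that makes at most $Q'$ calls, of which fewer than $TMR^2/6400$ are to first levels. With probability at least $0.9$, the event $\mathcal G$ holds and the output satisfies $|s_{T,0}|\le\delta$.*

*Proof.* We simulate the oracle from partial information and show that the simulation is exact with high probability.

*Streams.* A first-level call involves at most one component $\xi_i$ of its sample, because the $\beta_i$ have disjoint supports. For every $(i,m)$, draw in advance a stream of independent copies of this component. Assign the next element of the stream whenever a sample's component is needed for the first time. This reproduces the oracle, including arbitrary reuse of samples. Each call consumes at most one element.

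*Disclosure.* Let $b_0=\lfloor R^2/100\rfloor$. The simulator starts with the first $b_0$ elements of every stream. It maintains a phase $i^*$, initially $1$, and a set $S\subset[M]$, initially empty.

When a call needs element $b_0+1$ of stream $(i^*,m)$, the simulator adds $m$ to $S$. It then learns $\kappa_{i^*,m}$, the whole stream, $v_{i^*,m}$ and all hints $a_m^{i^*,B}$. When $|S|$ reaches $M_0$, it learns all data of phase $i^*$, increments $i^*$ and empties $S$.

*Simulated answers.* The simulator evaluates the defining formulas with every undisclosed switch set to zero. In a state of phase $i^*$, it also drops the key gates of types outside $S$, sets $\pi_0=0$, and computes the other detectors using only the hints in $S\setminus B$.

These answers use only disclosed data, and no stream of a phase after $i^*$ is consumed. Completing a phase takes at least $M_0(b_0+1)\ge MR^2/6400$ first-level calls. Hence $i^*\le T$ throughout the simulated run, and $v_{T,0}$ is never disclosed.

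*Quiet queries.* Call a query *quiet* if the following conditions hold. Conditions (ii) and (iii) concern only outer-level queries.

(i) $|s_j|<\delta$ for every undisclosed $v_j$.

(ii) $\|\kappa-\kappa_{i^*,m}\|>1/2$ for every $m\notin S$.

(iii) If $(\tau,y)\in\mathcal T$ and $\|\hat z\|\le13$, then (6) holds for every test $(i^*,B)$ with $B\subseteq S$, taking $S'=S\setminus B$.

Call the output quiet if it satisfies (i).

Condition on the algorithm's randomness and on the disclosed data. This fixes the next query. Disclosure decisions depend only on information already conditioned on, so the undisclosed objects have their ordinary conditional distributions. We show that each condition fails with probability $o(1)$ as $D\to\infty$, uniformly over algorithms.

For (i), $s_j=0$ if $\|x_j\|\ge3A$. Otherwise $s_j$ has mean zero and variance at most $9A^2/D$.

For (ii), let $\hat\kappa$ be the conditional mean of a key given the first $b_0$ elements of its stream. Each coordinate of $\sqrt D\,\hat\kappa$ equals $\tanh(\Sigma\operatorname{artanh}(1/R))$, where $\Sigma$ is the sum of the $b_0$ observed signs. Therefore
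$$\mathbb E\|\hat\kappa\|^2\le\frac4{R^2}\Big(b_0+\frac{b_0^2}{R^2}\Big)<0.05.$$
By the law of large numbers, $\|\hat\kappa\|^2\le1/4$ for all keys with probability $1-o(1)$. Condition (ii) is automatic if $\|\kappa\|>2$. Otherwise $\langle\kappa,\kappa_{i^*,m}\rangle$ has conditional variance at most $4/D$. So, with probability $1-o(1)$,
$$\|\kappa-\kappa_{i^*,m}\|^2\ge\|\kappa\|^2+1-2\|\kappa\|\|\hat\kappa\|-o(1)\ge\tfrac34-o(1).$$

For (iii), the point $\hat z$ depends only on the query. Given the hints in $S'$, an undisclosed hint is Gaussian with mean $\sum_{m\in S'}a_m/(|S'|+1)$ and covariance at most $2/D$ times the identity. Its inner product with $\hat z$ therefore has mean $b^\circ$ and variance $O(1/D)$.

The number of conditions does not depend on $D$. So, for large $D$, with probability at least $0.9$ the event $\mathcal G$ holds and all queries and the output of the simulated run are quiet.

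*Exactness.* On $\mathcal G$, every quiet query receives its true answer. By (i), the functions $\Lambda$, $\chi_\sigma$ and $\beta_i$ are locally independent of the undisclosed switches. Also $\beta_i=0$ locally for $i>i^*$, and $\chi_\sigma=0$ locally if $\sigma$ contains an undisclosed switch. This settles first-level calls.

For an outer-level call, at most one $P_\sigma$ matters. If its phase is earlier than $i^*$, all its data are disclosed. Otherwise its phase is $i^*$ and $B=B(\sigma)\subseteq S$. By (ii), the gates outside $S$ vanish locally. Furthermore,
$$\frac{|S\setminus B|}{M-|B|}\le\frac{|S|}M<\frac1{64}.$$
By (iii) and Lemma 4, the detectors agree locally with their simulated versions. Both the value and the gradient are therefore correct.

By induction on the calls, the real and simulated runs coincide on this event. The output is quiet and $v_{T,0}$ is undisclosed, so $|s_{T,0}|<\delta$. ∎

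We now combine the lemmas.

*Proof of Theorem 1.* Let $C\ge1$ be the constant from Lemma 5. Replace $f_n^{(1)}$ by $f_n^{(1)}/C$, and replace $f^{(2)}(\cdot)$ by $C^{-3}f^{(2)}(C\,\cdot)$. This makes all constants in Assumptions 2–4 at most one and only multiplies $F$ by $C^{-3}$. For $K>2$, insert identity levels between the two.

For a small absolute $c_0$, take
$$R=T=\Big\lfloor\frac{c_0}{\epsilon\log(2\bar N)}\Big\rfloor,\qquad M=\min\{N,R\}.$$
For $\epsilon\le\epsilon_0$, we have $R\ge10$. Also $L=O(\log(2\bar N))$, so the gradient bound in Lemma 6 exceeds $\epsilon$ when $c_0$ is small. The budget in Lemma 7 is
$$\frac{MR^3}{6400}\ge\frac{c\,\bar N\epsilon^{-3}}{\log^4(2\bar N)}.$$
By Lemmas 6 and 7, an algorithm with a smaller budget fails with probability at least $0.9$ over the random instance restricted to $\mathcal G$. It therefore fails with that probability on some fixed instance in $\mathcal G$. The three additional properties follow from the construction and Lemma 5. ∎

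*Proof of Corollary 1.* Take $T=1$, $R=\lfloor c_0/(\epsilon\log(1/\epsilon))\rfloor$ and $M=\min\{N,R^2\}$. Replace $\beta_1$ by the constant $1$. Before normalization, the sampled first level is then the affine map $X\mapsto(X,\xi_1)$.

Lemmas 5 and 6 are unchanged. In Lemma 7, each distinct sample consumes exactly one stream element and is revealed in full. So $\Omega(MR^2)$ distinct samples are necessary. ∎

### A.3 Proof of Theorem 2

Constants in this section may depend on $K$. Assumption 3 implies
$$\mathbb E\|f_n^{(k)}(y;\xi)-f_n^{(k)}(y';\xi)\|^2\le\|y-y'\|^2.$$
Each mean level is $1$-Lipschitz and $1$-smooth, so $F$ is $K$-smooth.

Let $h_n(u)=\mathbb Eh_n(u;\xi)$ and $e^{(k)}=u^{(k)}-f_n^{(k)}(u^{(k-1)})$. Independence across levels gives $\mathbb E\|h_n(u;\xi)\|^2\le1$. Changing one factor at a time gives
$$\|h_n(u)-\nabla F_n(u^{(0)})\|\le K\sum_k\|e^{(k)}\|,\qquad\mathbb E\|h_n(u;\xi)-h_n(u';\xi)\|^2\le K\sum_k\|u^{(k)}-u'^{(k)}\|^2.\tag{7}$$
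In particular, $\mathbb E\|\mathsf G_{n,b}(x)-\nabla F_n(x)\|^2=O(1/b)$.

**Lemma 8.** *Both algorithms satisfy $\mathbb E\|m_t-\nabla F(x_t)\|^2=O(\alpha^2)$.*

*Proof.* Consider Algorithm 1. Between resets, induction on $k$ gives $\mathbb E\|u_{n,t}^{(k)}-u_{n,t-1}^{(k)}\|^2\le\alpha^2$. Each $e_{n,t}^{(k)}$ is therefore a martingale whose increments have variance at most $\alpha^2/b$. By (7), $m_{n,t}-h_n(u_{n,t})$ is a martingale whose increments have variance at most $K^2\alpha^2/b$.

Both martingales start with variance at most $b^{-2}\le\alpha^2$ and run for fewer than $b$ steps. The first inequality of (7) and averaging over devices give the claim.

For Algorithm 2, the mean of $Y$ telescopes to $\frac1N\sum_n\mathbb E\,\mathsf G_{n,2^J}(x_t)$, so its bias is $O(\alpha)$. Since $\mathbb E\|\mathsf G_{n,2^j}-\mathsf G_{n,2^{j-1}}\|^2=O(2^{-j})$, we have $\mathbb E\|Y\|^2=O(J)$. Averaging $\lceil J\alpha^{-2}\rceil$ copies gives the claim. ∎

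*Proof of Theorem 2.* Smoothness gives
$$F(x_{t+1})\le F(x_t)-\alpha\|\nabla F(x_t)\|+2\alpha\|m_t-\nabla F(x_t)\|+\tfrac K2\alpha^2.$$
Sum over the $\lceil\alpha^{-2}\rceil$ steps and apply Lemma 8. The output satisfies $\mathbb E\|\nabla F(\hat x)\|=O(\alpha)$, which is at most $\epsilon/6$ for a suitable $\alpha=\Theta(\epsilon)$.

Algorithm 1 makes $O(b)$ calls per device and step on average, for a total of $O(N\alpha^{-3})$. One copy of $Y$ costs $O(J)$ calls in expectation, so Algorithm 2 makes $O(J^2\alpha^{-4})$ calls in expectation. Stop it when it exceeds six times this bound. Markov's inequality, applied to the gradient norm and to the cost, gives success probability at least $2/3$. ∎
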